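\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}

\title{Response-Based Approachability from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The response-based algorithm of Bernstein and Shimkin keeps the average reward of a repeated game within $\rho/\sqrt{n}$ of a convex target set, where $\rho$ is the diameter of the set of rewards. Existing proofs combine two results: a Pythagorean estimate for sums of vectors, and von Neumann's minimax theorem, which they quote. We give a short, self-contained proof that uses only a form of the first. One inequality is applied twice, once within a stage and once across stages. The algorithm and the constant are unchanged, and the same inequality covers both pathwise variants of the algorithm. We also show that the theorem contains both of the usual ingredients as special cases. The simplification lies in the prerequisites: if the minimax theorem is counted as free, our proof is not shorter than the shortest existing one.
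\end{abstract}

\section{Introduction}

Suppose that an agent plays a matrix game repeatedly against an arbitrary opponent, and that the entries of the matrix are vectors. The approachability problem of \citet{B56} asks the agent to drive the average reward to a given set $S$. For closed convex $S$, this is possible exactly when every mixed action of the opponent has a \emph{response}, that is, a mixed action of the agent that puts the expected reward in $S$.

Blackwell's strategy projects onto $S$ at each stage. \citet{BS13} showed that one response per stage is enough. Their algorithm uses responses to generate target points in $S$, and solves a scalar matrix game to keep the average reward close to the average target. Their main theorem bounds the discrepancy after $n$ stages by $\rho/\sqrt n$. The method was later adapted to unknown games by \citet{MPS14} and applied to swap regret by \citet{AFFLS26}.

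In all three papers, the only step that is not a direct calculation is an appeal to the minimax theorem \citep{vN28}. Here we observe that the calculation which forms the rest of the proof can also perform that step. It suffices to let the running sum be \emph{shortened} between additions. The entire theorem then rests on the expansion of $\|w+x\|^2$, with no use of duality, separation or fixed points.

The claim of simplicity should be read with the following limits in mind. Our proof has one ingredient where the earlier proofs have two, and it quotes no theorem. It does not save lines for a reader who takes the minimax theorem for granted, and we have not found a proof that does. Moreover, each of the two uses of the inequality is an argument of a known type, credited in Section~\ref{sec:earlier}. Our contribution is to obtain both, together with the variants of the algorithm, from one lemma, and to show that the theorem in turn contains both of the usual ingredients.

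Section~\ref{sec:review} sets up the model and reviews the earlier proofs. Section~\ref{sec:main} states the theorem and gives the complete proof. Section~\ref{sec:ext} presents the converse implications and the variants, and Section~\ref{sec:conc} concludes.

\section{Review of Approachability and Related Proofs}\label{sec:review}

We first fix notation, following \citet{BS13}, and then describe the arguments closest to ours.

\subsection{The Approachability Model}

The agent and the opponent have finite action sets $\A$ and $\Z$, with sets of mixed actions $\Delta(\A)$ and $\Delta(\Z)$. We identify a pure action with the point mass on it. The reward $r:\A\times\Z\to\RR^\ell$ is extended to mixed actions by $r(p,q)=\sum_{a,z}p(a)q(z)r(a,z)$. Norms and distances are Euclidean, and
\[
\rho\triangleq\max_{a,z,a',z'}\|r(a,z)-r(a',z')\|.
\]
Averaging gives $\|r(p,q)-r(p',q')\|\le\rho$ for mixed actions as well.

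At stage $n$ the agent draws its action from $p_n\in\Delta(\A)$, and the opponent plays $z_n\in\Z$. We write
\[
r_n=r(p_n,z_n),\qquad \bar r_n=\frac1n\sum_{k=1}^n r_k .
\]
The bounds below hold for every sequence $(z_n)$, and hence for every strategy of the opponent.

\subsection{Related Proofs}\label{sec:earlier}

\citet[Section~3]{BS13} derive a recursion for the squared discrepancy, and use the minimax theorem to show that its cross term is nonpositive. \citet[Section~5.2.4]{MPS14} proceed similarly. The simplest presentation we know is that of \citet[Section~3.2]{AFFLS26}, given in the setting of swap regret. They isolate the \emph{Pythagorean lemma}:
\begin{equation}\label{eq:pyth}
\|x_k\|\le c\ \text{ and }\ \Big(\sum_{j<k}x_j\Big)\cdot x_k\le0\ \text{ for all }k\le N
\quad\Longrightarrow\quad
\Big\|\sum_{k\le N}x_k\Big\|\le c\sqrt N .
\end{equation}
They then verify its hypothesis by the minimax theorem. The estimate itself is the one underlying the proof of \citet{B56}. Our argument across stages is the same as in these works.

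Our argument within a stage belongs to the family of proofs of the minimax theorem by learning dynamics. Examples are \citet{FS99} and \citet{LS07}; the latter normalize the maximin value to zero, as we do. Weighting actions by the positive part of a cumulative vector is the idea of regret matching \citep{HM00}, and truncating after every step is that of regret matching$^+$ \citep{TBJB15}. The closing comparison of linear with square-root growth is the perceptron argument of \citet{N62}.

\section{Response-Based Approachability}\label{sec:main}

This section contains the theorem of \citet{BS13} and its proof. The target set is subject to the following condition.

\begin{assumption}\label{asm}
The set $S\subseteq\RR^\ell$ is convex, and every $q\in\Delta(\Z)$ has a response, namely some $p\in\Delta(\A)$ with $r(p,q)\in S$.
\end{assumption}

Bernstein and Shimkin assume that $S$ is closed, convex and approachable. This implies Assumption~\ref{asm}: by the law of large numbers, an opponent who keeps playing a $q$ with no response holds the average reward away from $S$.

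Along with $p_n$, the agent selects a target point $r_n^*\in S$. Put
\[
\bar r_n^*=\frac1n\sum_{k=1}^n r_k^*,\qquad \lambda_n=\bar r_n^*-\bar r_n,\qquad \lambda_0=0 .
\]
We call a pair $(\hat p,\hat q)$ \emph{optimal in direction} $\lambda\in\RR^\ell$ if
\begin{equation}\label{eq:opt}
\hat p\in\argmax_{p\in\Delta(\A)}\ \min_{q\in\Delta(\Z)}\lambda\cdot r(p,q),
\qquad
\hat q\in\argmin_{q\in\Delta(\Z)}\ \max_{p\in\Delta(\A)}\lambda\cdot r(p,q).
\end{equation}
Such pairs exist by continuity. We assume no relation between the two optimal values.

\begin{theorem}[Bernstein and Shimkin]\label{thm}
Suppose that, at every stage $n\ge1$,
\begin{itemize}
\item[(i)] $(p_n,q_n^*)$ is any pair that is optimal in direction $\lambda_{n-1}$;
\item[(ii)] $p_n^*$ is any response to $q_n^*$, and $r_n^*=r(p_n^*,q_n^*)$.
\end{itemize}
Then, whatever the opponent plays,
\[
d(\bar r_n,S)\le\|\lambda_n\|\le\frac{\rho}{\sqrt n},\qquad n\ge1 .
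\]
\end{theorem}

The property of optimal pairs that we need is the following. It is the step for which the earlier proofs quote the minimax theorem.

\begin{proposition}\label{prop}
If $(\hat p,\hat q)$ is optimal in direction $\lambda$, then $\lambda\cdot r(p,\hat q)\le\lambda\cdot r(\hat p,z)$ for all $p\in\Delta(\A)$ and $z\in\Z$.
\end{proposition}

Both statements follow from the next lemma.

\begin{lemma}\label{lem}
Let $w_0=0$, and suppose that the vectors $w_k,x_k$ satisfy, for all $k\ge1$,
\[
\|x_k\|\le c,\qquad w_{k-1}\cdot x_k\le0,\qquad \|w_k\|\le\|w_{k-1}+x_k\| .
\]
Then $\|w_n\|\le c\sqrt n$ for all $n$.
\end{lemma}

\begin{proof}
Sum the inequalities $\|w_k\|^2-\|w_{k-1}\|^2\le 2\,w_{k-1}\cdot x_k+\|x_k\|^2\le c^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $v=\min_z\lambda\cdot r(\hat p,z)$ and $v+\delta=\max_a\lambda\cdot r(a,\hat q)$. We must show that $\delta\le0$. Consider the matrix with entries $\lambda\cdot r(a,z)-v$. Its columns are vectors in $\RR^{\A}$; let $c$ be their largest norm. By \eqref{eq:opt}:
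\begin{itemize}
\item[(a)] For every $w\ge0$, some column $x$ has $w\cdot x\le0$. Otherwise $w$, once normalized, would be a better choice than $\hat p$.
\item[(b)] Every average of columns has a coordinate that is at least $\delta$. Otherwise its weights would be a better choice than $\hat q$.
\end{itemize}
Starting from $w_0=0$, use (a) to pick a column $x_k$ with $w_{k-1}\cdot x_k\le0$, and let $w_k$ be $w_{k-1}+x_k$ with its negative coordinates replaced by zero. Then Lemma~\ref{lem} applies, and $w_m\ge x_1+\dots+x_m$ in every coordinate. With (b), this gives
\[
m\delta\le\max_a w_m(a)\le\|w_m\|\le c\sqrt m\qquad\text{for all }m\ge1 .
\]
Hence $\delta\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $x_k=r_k^*-r_k$ and $w_k=k\lambda_k=w_{k-1}+x_k$. Then $\|x_k\|\le\rho$, and Proposition~\ref{prop}, with $p=p_k^*$ and $z=z_k$, gives $w_{k-1}\cdot x_k\le0$. By Lemma~\ref{lem}, $n\|\lambda_n\|\le\rho\sqrt n$. Finally, $\bar r_n+\lambda_n=\bar r_n^*$ lies in $S$ by convexity, so $d(\bar r_n,S)\le\|\lambda_n\|$.
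\end{proof}

\section{Interpretation and Extensions}\label{sec:ext}

The proof above does not depend on this section. We first ask what any proof of Theorem~\ref{thm} has to establish, and then turn to the variants of the algorithm.

\subsection{What the Theorem Contains}

Each ingredient of the earlier proofs is the conclusion of Theorem~\ref{thm} for a particular run. In both runs $S=\RR^\ell$, so that every mixed action is a response.

\paragraph{The minimax theorem.}
Let $\ell=1$, let $r$ be any real matrix, and let $(\hat p,\hat q)$ be optimal in direction $1$. Choose $\hat a$ to maximize $r(\cdot,\hat q)$ and $\hat z$ to minimize $r(\hat p,\cdot)$. Then
\[
\delta\triangleq r(\hat a,\hat q)-r(\hat p,\hat z)=\min_q\max_p r(p,q)-\max_p\min_q r(p,q),
\]
and $\delta\ge0$ because $r(\hat a,\hat q)\ge r(\hat p,\hat q)\ge r(\hat p,\hat z)$. Play $(p_n,q_n^*,p_n^*,z_n)=(\hat p,\hat q,\hat a,\hat z)$ at every stage. Then $\lambda_n=\delta$ for all $n\ge1$, and (i) holds since every direction is nonnegative. The theorem gives $\delta\le\rho/\sqrt n$ for all $n$, so $\delta=0$.

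\paragraph{The Pythagorean lemma.}
Let $x_1,\dots,x_N\in\RR^\ell$ satisfy the hypothesis of \eqref{eq:pyth}. Take $\A=\Z=\{0,1,\dots,N\}$ and
\[
r(0,k)=x_k/2,\qquad r(k,0)=-x_k/2\qquad(1\le k\le N),
\]
with all other entries zero. Then $\rho\le c$. At stage $k\le N$, play the pure actions $p_k=q_k^*=k$ and $p_k^*=z_k=0$, so that $r_k^*-r_k=x_k$. Since $\lambda_{k-1}\cdot x_k\le0$, row $k$ of the matrix $\lambda_{k-1}\cdot r$ is nonnegative and column $k$ is nonpositive. Both are therefore optimal, and (i) holds. The bound $\|\lambda_N\|\le\rho/\sqrt N$ now gives the conclusion of \eqref{eq:pyth}. For orthonormal $x_k$ this bound is an equality, so the constant in the estimate of $\|\lambda_n\|$ cannot be lowered.

\medskip
Every proof of Theorem~\ref{thm} thus yields both results. A proof may quote the minimax theorem or establish it along the way, but it cannot avoid its content. In Section~\ref{sec:main} that content is drawn from the estimate that the theorem requires in any case.

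\subsection{Idling and Unbounded Target Sets}

The freedom to shorten $w_k$ in Lemma~\ref{lem} also accounts for the two pathwise variants in \citet[Sections~4.2 and~4.3]{BS13}. In the 2013 version, the first receives a separate proof and the proof of the second is omitted.

\begin{proposition}\label{prop:var}
Let $w_0=0$. Suppose that at each stage $(p_n,q_n^*)$ is optimal in direction $w_{n-1}$, that $r_n^*$ is chosen as in Theorem~\ref{thm}(ii), and that $w_n$ is then any vector with
\begin{equation}\label{eq:adm}
\bar r_n+w_n/n\in S,\qquad \|w_n\|\le\|w_{n-1}+r_n^*-r_n\| .
\end{equation}
Then $d(\bar r_n,S)\le\|w_n\|/n\le\rho/\sqrt n$ for all $n\ge1$.
\end{proposition}

\begin{proof}
The first inequality is immediate from \eqref{eq:adm}. The second is Lemma~\ref{lem} with $x_k=r_k^*-r_k$ and $c=\rho$, where $w_{k-1}\cdot x_k\le0$ by Proposition~\ref{prop}.
\end{proof}

The \emph{default update} $w_n=w_{n-1}+r_n^*-r_n$ always satisfies \eqref{eq:adm}. Indeed, $\bar r_1+w_1=r_1^*$, and for $n\ge2$,
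\[
\bar r_n+\frac{w_n}{n}=\frac{n-1}{n}\Big(\bar r_{n-1}+\frac{w_{n-1}}{n-1}\Big)+\frac1n\,r_n^*\in S .
\]
The two variants steer in direction $w_n/n$, which has the same optimal pairs as $w_n$, for the following choices of $w_n$.

\paragraph{Idling.}
Put $w_n=0$ when $\bar r_n\in S$, and use the default update otherwise. Then \eqref{eq:adm} holds in both cases. Every pair is optimal in direction $0$, so the agent may play freely while the average reward lies in $S$.

\paragraph{Unbounded directions.}
Let $S$ be closed, and let $D=\{y:y+S\subseteq S\}$ be its recession cone. Let $y_n$ be the point of $-D$ nearest to $n\lambda_n$, and put $w_n=n\lambda_n-y_n$. Then $\bar r_n+w_n/n=\bar r_n^*-y_n/n\in S$, and
\[
\|w_n\|\le\|n\lambda_n-y_{n-1}\|=\|w_{n-1}+r_n^*-r_n\| .
\]
Proposition~\ref{prop:var} gives $d(\bar r_n,S)\le d(\lambda_n,-D)\le\rho/\sqrt n$.

\section{Conclusion}\label{sec:conc}

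We have derived the theorem of Bernstein and Shimkin, with its exact constant and for every choice of optimal actions and responses, from one elementary inequality. Applied to the columns of the stage game, the inequality shows that each new discrepancy has a nonpositive inner product with the accumulated one. Applied to the discrepancies themselves, it gives the rate. The first use relies on the finite matrix model of the original theorem. For general convex action sets, such as those of \citet{AFFLS26}, an additional approximation step or an appropriate minimax theorem would be needed.

\end{document}
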